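\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Statistical and computational thresholds for testing the dimension of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a dimension can be tested from one random geometric graph on the torus with the maximum distance and an unknown radius. Let $p$ be the edge density and $\Delta=np$ the mean degree. For $\Delta$ between a power of $\log n$ and a small power of $n$, we find three phases and determine both thresholds up to constant factors. Below $m_c=\Delta^{2/3}\log(1/p)$, the dimension can be tested in polynomial time. Above $m_c$, no polynomial of degree up to a small power of $\Delta$ separates consecutive dimensions. Nevertheless, a new estimator recovers the dimension exactly up to order $m_s=\Delta\log(1/p)/\log\Delta$. Beyond this order, consecutive dimensions merge in total variation, although the geometry itself is still detectable. Dimension testing therefore has a statistical--computational gap of polynomial size. The gap is proved for mean degrees up to $n/\mathrm{polylog}(n)$.

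\medskip\noindent
\textbf{Keywords:} hypothesis test, random geometric graph, dimension, low-degree polynomial.
\end{abstract}

\section{Introduction}

A random geometric graph (RGG) places nodes at random in a latent space and joins the pairs that are close. It is a common model for networks with hidden spatial structure, including protein interaction networks \cite{HRP}. Fitting the model requires a value for the dimension $m$ of the space, and one would like to check this value against the data.

Yuan and Yu \cite{YY} formulated this check as a hypothesis test on the torus with the maximum distance. Their statistic compares the numbers of triangles and of paths of length two, and it is consistent for fixed $m$. This leaves two basic questions. How large a dimension can be tested on a network of given size and density? Is counting small subgraphs the best way to do it? The first question was also raised, for the Euclidean model, by Atamanchuk, Devroye and Lugosi \cite{ADL}.

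On the sphere with edge density $p=1/2$, signed triangles recover the dimension when $m\ll n$, and no method does essentially better \cite{BDER}. On the torus, Friedrich et al.\ \cite{FGKS} recover dimensions $m=o(\log n)$ from clustering coefficients, allowing heterogeneous degrees. The strongest earlier results for our model are due to Bangachev and Bresler \cite{BB}. For known $p$, and with $m$ and $np$ at least powers of $n$, they show that signed 4-cycles recover $m$ up to $(np)^{2/3}$, within logarithmic factors. They also show that the graph merges with the Erd\H{o}s--R\'enyi graph once $m$ exceeds $\max\{n^{3/2}p,n\}$, again within logarithmic factors. These results do not decide whether the dimension can be recovered between the two bounds.

In this paper we answer both questions. Low-degree polynomials, and hence counts of small subgraphs, stop working at $m\asymp(np)^{2/3}\log(1/p)$. The dimension remains identifiable up to $m\asymp np\log(1/p)/\log(np)$, by a method that finds the coordinates one at a time and counts them. In sparse graphs no method goes further. Thus, unlike the dense spherical model, the torus has a wide range of dimensions that the graph determines but low-degree statistics cannot see.

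\medskip\noindent
{\bf Notation:} Limits are taken as $n\to\infty$, and whp means with probability tending to one. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. A graph $H$ on a subset of $[n]$ is identified with its edge set. It has $|H|$ edges and vertex set $V(H)$, of size $v(H)$. We write $x_H=\prod_{e\in H}x_e$, $C_\ell$ for the $\ell$-cycle, and $\oplus$ for symmetric difference. The operator norm of a matrix $J$ is $\|J\|$.

\section{The hypotheses and the proposed tests}

\begin{Definition}
Let $\TT=\mathbb R/\mathbb Z$ carry the circular distance $|\cdot|$, and let $0<r<1/2$. Let $X_1,\dots,X_n$ be independent and uniform on $\TT^m$. The RGG of dimension $m$ and radius $r$ has adjacency matrix
\[A_{ij}=I\Big[\max_{1\le k\le m}|X_{ik}-X_{jk}|\le r\Big],\qquad i\ne j.\]
\end{Definition}

The edge density is $p=(2r)^m$. We index the model by $m$ and $p=p_n$, write $\PP_m$ for its law, and put
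\[\Delta=np,\qquad L=\log(1/p),\qquad \lambda=\lambda_m=1-2r=1-e^{-L/m}.\]
Coordinate $k$ \emph{separates} $i$ and $j$ if $X_{ik}-X_{jk}$ lies in the open arc of length $\lambda$ centred at $1/2$. Two nodes are adjacent exactly when no coordinate separates them. Note that $m\lambda\le L$, and that $m\lambda\ge L/2$ if $m\ge L$.

As in \cite{YY}, we test
\[H_0: m=m_0,\qquad H_1: m\ne m_0,\]
but $m_0$ may now grow with $n$. A test is \emph{consistent} if its Type I error and its largest Type II error over all $m\ne m_0$ tend to zero. Our tests use neither $r$ nor $p$, while our lower bounds hold even when $p$ is known. We assume throughout that
\begin{equation}\label{A}
\min\{\Delta,1/p\}\ge(\log n)^{600}.
\end{equation}
We have not tried to optimize this or other numerical exponents. The two thresholds are
\[m_c=\Delta^{2/3}L,\qquad m_s=\frac{\Delta L}{\log\Delta}.\]

We start with the frequencies of short cycles. Let $g_\ell(m,L)=\log\big(\PP_m(A_{C_\ell}=1)/p^\ell\big)$.

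\begin{Proposition}\label{prop}
We have $g_\ell(m,L)=m\psi_\ell(L/m)$ where, with $\lambda=1-e^{-a}$,
\[e^{\psi_3(a)}=\begin{cases}1+\lambda^3/(1-\lambda)^3,&\lambda\le1/3,\\ 3/(4(1-\lambda)),&\lambda\ge1/3,\end{cases}
\qquad e^{\psi_4(a)}=1+\frac{\frac23\lambda^3-\lambda^4}{(1-\lambda)^4}\quad(\lambda\le1/2).\]
For all real $m\ge1$, $g_3\asymp L\lambda^2$, $-\partial_mg_3\asymp\lambda^3$ and $|\partial_Lg_3|\le1$. As $\lambda\to0$, $g_4\sim\frac23L\lambda^2$, $-\partial_mg_4\sim\frac43\lambda^3$ and $\partial_Lg_4=O(\lambda^2)$.
\end{Proposition}

Let $\hat p$ be the observed edge density, $\hat\Delta=n\hat p$ and $\hat L=\log(1/\hat p)$. Let $T_3$ be the fraction of triples that form triangles, and $\hat g_3=\log(T_3/\hat p^3)$. Call a set $S$ of nodes \emph{shunned} if at least $4|S|$ nodes outside $S$ have no neighbour in $S$. Our estimator $\hat m$ is defined as follows.
\begin{enumerate}
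\item If $\hat g_3\ge\hat L\hat\Delta^{-0.45}$, let $\hat m$ minimize $|\hat g_3-g_3(k,\hat L)|$ over integers $1\le k\le n^2$.
\item Otherwise let $s^*$ be the largest size of a shunned set, and $s=\lfloor s^*/20\rfloor$. If $s<120\log(\hat\Delta)/\hat p$, put $\hat m=\infty$. If not, link two shunned sets of size $s$ when they share at least $0.4s$ nodes, and let $\hat m$ be the number of connected components of the resulting graph on shunned sets.
\end{enumerate}
The idea of Step 2 is that the nodes in a short arc of one coordinate are shunned by those in the opposite arc. Sliding the arc around the circle traces out one component for each coordinate.

\begin{Theorem}\label{thm1}
Suppose (\ref{A}) holds. There is an absolute constant $c>0$ such that
\[\sup_{m\ge1}\PP_m\big(\hat m\notin\{m,\infty\}\big)\to0,\qquad \sup_{m\le c\,m_s}\PP_m(\hat m\ne m)\to0.\]
Hence the test that rejects $H_0$ when $\hat m\ne m_0$ is consistent for $m_0\le c\,m_s$.
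\end{Theorem}

The next theorem shows that the order $m_s$ is optimal for sparse graphs.

\begin{Theorem}\label{thm2}
Suppose (\ref{A}) holds and $\Delta\le n^{1/30}$. There is an absolute constant $C$ such that, for large $n$ and all $m\ge Cm_s$,
\[\mathrm{TV}(\PP_m,\PP_{m+1})\le L\Delta^{-0.4}=o(1).\]
Hence for $m_0\ge Cm_s$ the two errors of every test sum to at least $1-o(1)$.
\end{Theorem}

This is not a consequence of convergence to the Erd\H{o}s--R\'enyi graph. By (\ref{T4}) below, signed 4-cycles detect the geometry for $m_c\le m=o(\Delta L^{3/2})$; this was shown up to logarithms in \cite{BB}. So the dimension is lost strictly before the geometry is.

The proof of Theorem \ref{thm2} reveals most of the coordinates and treats the graph they generate as a random mask, in the sense of \cite{BBH}. On this mask the remaining coordinates influence the likelihood only through short cycles, as in small subgraph conditioning \cite{J}. The second moment need not be bounded here, so we use it only to discard high-degree terms.

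\medskip\noindent
\textbf{Computational efficiency.} Step 2 requires an exhaustive search. For a polynomial-time alternative, let $T_4(x)$ be the average of $\prod_{e\in H}(A_e/x-1)$ over all 4-cycles $H$ on $[n]$. Define $\tilde m$ like $\hat m$, but in Step 2 minimize $|\log(1+T_4(\hat p))-g_4(k,\hat L)|$ over integers $\hat L\hat\Delta^{1/6}\le k\le n^2$.

\begin{Theorem}\label{thm3}
Suppose (\ref{A}) holds and $m_0=o(m_c)$. The test that rejects $H_0$ when $\tilde m\ne m_0$ is consistent.
\end{Theorem}

The use of signed 4-cycles comes from \cite{BB}. Theorem \ref{thm3} removes the logarithmic slack there and the need to know $p$. We now show that no low-degree statistic does better. Put
\[D=\big\lfloor\min\{\Delta,1/p\}^{1/300}\big\rfloor,\qquad
\mathrm{Adv}(m)=\sup_f\frac{|\EE_{m+1}f-\EE_mf|}{\sqrt{\Var_m f}},\]
where $f$ ranges over polynomials of degree at most $D$ in the entries of $A$.

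\begin{Theorem}\label{thm4}
Suppose (\ref{A}) holds and $m\ge m_c$. Then $\mathrm{Adv}(m)\asymp(m_c/m)^3$.
\end{Theorem}

Thus for $m\gg m_c$ no such polynomial even weakly separates the two dimensions. By (\ref{A}), $D\gg\log n$, which is the accepted level of evidence for computational hardness \cite{W}. It is not a proof of hardness for all polynomial-time algorithms.

Both hypotheses in Theorem \ref{thm4} are structured, as in the problems of counting planted colours or communities \cite{KVWX,SGSW}. Our model has no independent edge noise, so we follow the strategy of almost orthonormal bases of \cite{CGGV}. We use Wick polynomials and control them by analytic continuation in $\lambda$. The order of our cumulants is related to the cluster expansion of \cite{BB}, and our use of Markov's polynomial inequality is inspired by \cite{CGTV}.

Two questions are left open: the sharp constant in front of $m_s$, and whether Theorem \ref{thm2} extends to $\Delta>n^{1/30}$. Theorems \ref{thm1}, \ref{thm3} and \ref{thm4}, and hence the gap, hold in the whole range (\ref{A}).

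\section{Proof of main results}

We will use the following fact repeatedly.

\begin{Lemma}\label{ind}
If two sets of pairs share at most one node, the differences $X_i-X_j$ along the first set are independent of those along the second. In particular, the edge indicators along a forest are independent.
\end{Lemma}

\begin{proof}
Condition on the position of the common node. The two families become independent, and by translation invariance their laws do not change.
\end{proof}

Let $Z(H)$ be the probability that a given coordinate separates no edge of $H$. Then
\begin{equation}\label{phi}
\phi(H):=\frac{\PP_m(A_H=1)}{p^{|H|}}=\zeta(H)^m,\qquad \zeta(H)=\frac{Z(H)}{(1-\lambda)^{|H|}}.
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

For $r\le1/3$ we have $Z(C_3)=3r^2$. For $\lambda<1/3$ a coordinate cannot separate all edges of a triangle, so $Z(C_3)=1-3\lambda+3\lambda^2$. For $\lambda\le1/2$ it separates all edges of a 4-cycle with probability $\frac23\lambda^3$, so $Z(C_4)=(1-\lambda)^4+\frac23\lambda^3-\lambda^4$. This gives the formulas.

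Next, $\partial_Lg_\ell=\psi_\ell'(a)$ and $-\partial_mg_\ell=a\psi_\ell'(a)-\psi_\ell(a)$. For $\lambda\ge1/3$ and $\ell=3$ these equal $1$ and $\log(4/3)$. For $x=e^a-1\le1/2$ we have $\psi_3'=3x^2/(1-x+x^2)\le1$, $a\psi_3'\ge\frac83x^3$ and $\psi_3\le x^3$. Finally, $\psi_4$ is analytic at zero with $\psi_4(a)=\frac23a^3+O(a^4)$. The estimates follow. \qed

\subsection{Proof of Theorem \ref{thm1}}

Put $\mu=60\log\Delta$ and $s_0=\mu/p$. The first lemma says that a set is unlikely to be covered by many weakly correlated pieces.

\begin{Lemma}\label{cover}
Let $|S|=s\ge s_0$, and let $W_1,\dots,W_m$ be independent random subsets of $S$. Suppose that $\PP(i\in W_k)=\lambda$, $|W_k|\le0.9s$, and $\sum_k\PP(i,j\in W_k)\le\delta$ for $i\ne j$. If $\delta+L\lambda=o(1)$, then for large $n$,
\[\PP(W_1\cup\dots\cup W_m=S)\le\Delta^{-4}+\mu^4\delta^2.\]
\end{Lemma}

\begin{proof}
Let $U_k=S\setminus(W_1\cup\dots\cup W_k)$. Bonferroni's inequalities in each coordinate give
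\begin{equation}\label{bonf}
\PP(I\subseteq U_k)=(1+o(1))(1-\lambda)^{k|I|}\qquad(|I|\le4).
\end{equation}
For $|I|\in\{0,2\}$, let $\PP_I$ denote conditioning on $I\subseteq U_m$. The $W_k$ remain independent, and each contains a given point with probability at most $\lambda^+=\lambda/(1-2\lambda)$. Put $\rho_k=(s_0/s)(1-\lambda^+)^{m-k}$, so that $\rho_0s\ge0.9\mu$. For $S'\subseteq S\setminus I$, define
\[\Phi_k(S',I)=\EE_I(1-\rho_k)^{|S'\cap U_k|}.\]

For integers $0\le w\le u$ and $\rho\in[0,1]$,
\[(1-\rho)^{u-w}\le(1-\rho)^u+w\rho(1-\rho)^{u-1}+\binom w2\rho^2(1-\rho)^{u-w}.\]
To see this, mark each of $u$ points with probability $\rho$, and split the event that only the first $w$ points carry marks according to whether there are $0$, $1$ or more marks. Apply the inequality with $\rho=\rho_k$, $u=|S'\cap U_{k-1}|$ and $w=|S'\cap U_{k-1}\cap W_k|$. Averaged over $W_k$, the first two terms sum to at most $(1-\rho_k+\lambda^+\rho_k)^u=(1-\rho_{k-1})^u$. Hence
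\begin{equation}\label{rec}
\Phi_k(S',I)\le\Phi_{k-1}(S',I)+\rho_k^2\sum_{\{i,j\}\subseteq S'}\EE_I\Big[I[i,j\in W_k\cap U_{k-1}]\,(1-\rho_k)^{|(S'\setminus W_k)\cap U_{k-1}|}\Big].
\end{equation}
By (\ref{bonf}),
\[\sum_k\rho_k^2\sum_{\{i,j\}\subseteq S'}\PP_I(i,j\in W_k\cap U_{k-1})\le\mu^2\delta.\]

First take $|I|=2$ and $|S'|\ge0.1s$, and bound the last factor in (\ref{rec}) by one. This gives $\Phi_k(S',I)\le e^{-0.09\mu}+\mu^2\delta\le\Delta^{-5}+\mu^2\delta$. Now take $I=\emptyset$ and $S'=S$. Given $W_k$ and $i,j\in U_{k-1}$, the last factor has mean at most $\Phi_{k-1}(S\setminus W_k,\{i,j\})$, to which the previous bound applies. Therefore
\[\PP(U_m=\emptyset)\le\Phi_m(S,\emptyset)\le e^{-0.9\mu}+\mu^2\delta(\Delta^{-5}+\mu^2\delta).\qedhere\]
\end{proof}

\begin{Lemma}\label{local}
Suppose $\lambda\le\Delta^{-1/5}$. Whp the following holds for all $s$ with $\max\{s_0,n\lambda/200\}\le s\le3n\Delta^{-1/5}$. Every shunned set of size $s$ has at least $0.9s$ of its nodes in one arc of length $\lambda$ of one coordinate.
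\end{Lemma}

\begin{proof}
The number of coordinates in which a given pair is within distance $\lambda$ is binomial with mean at most $2\log n$. So whp it is at most $20\log n$ for every pair.

Fix $S$ of size $s=\sigma n$ and condition on its positions. Assume that its pairs have the property just stated, and that no arc of length $\lambda$ contains $0.9s$ of its nodes. For a node outside $S$, let $W_k$ be the set of nodes of $S$ separated from it by coordinate $k$. Lemma \ref{cover} applies with $\delta=20\lambda\log n$. Since $\lambda\le200\sigma$ and $\Delta^{-1}\le\sigma\le3\Delta^{-1/5}$, this node has no neighbour in $S$ with probability at most
\[\Delta^{-4}+C\lambda^2\log^6n\le\sigma^{3/2}.\]
These events are conditionally independent for different nodes. The expected number of such sets $S$ that are shunned is thus at most $\binom ns\binom n{4s}\sigma^{6s}\le(C\sigma)^s$. The sum over $s$ is $o(1)$.
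\end{proof}

We now prove the theorem. All estimates are uniform in $m$.

\emph{Step 1 of the estimator.} By Lemma \ref{ind}, $\hat p/p-1=O_P((n\Delta)^{-1/2})$, so $\hat L-L=O_P(1/\Delta)$. Two triangles are independent unless they share an edge. Two distinct triangles with a common edge both appear with probability at most $p\,\EE T_3$, and $\EE T_3\ge p^3$. Hence $\Var T_3=O(\Delta^{-2})(\EE T_3)^2$, and $\hat g_3=g_3(m,L)+O_P(1/\Delta)$.

Since $g_3\asymp L\lambda^2$, whp Step 1 is used only if $\lambda\ge\Delta^{-1/4}$, and Step 2 only if $\lambda\le\Delta^{-1/5}$. In the first case, Proposition \ref{prop} shows that $g_3(k,L)$ is decreasing in $k$, with gaps at least $c\Delta^{-3/4}$ next to $k=m$. So $\hat m=m$ whp.

\emph{Step 2 of the estimator.} Assume $\lambda\le\Delta^{-1/5}$, and let $s_1=\lceil\max\{2n\lambda,s_0\}\rceil$. Some arc of length $\lambda$ contains $0.9s_1$ nodes with probability at most
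\[mn^2\lambda\,\PP\big(\mathrm{Bin}(n,\lambda)\ge0.9s_1-2\big)\le Ln^2e^{-cs_1}=o(1).\]
Subsets of shunned sets are shunned, so Lemma \ref{local} gives $s^*<s_1$ whp. If $n\lambda<10s_0$, it follows that $\hat m=\infty$ whp.

Suppose $n\lambda\ge10s_0$. Then $m\le n$. By Chernoff's bound and a union bound over a fine grid of arcs, whp:
\begin{itemize}
\item[(a)] every open arc of length $\lambda/2$, in every coordinate, contains at least $0.49n\lambda$ nodes;
\item[(b)] two arcs of length $\lambda$ in different coordinates have fewer than $n\lambda/1000$ nodes in common.
\end{itemize}
By (a), any set of at most $n\lambda/9$ nodes in an arc of length $\lambda/2$ is shunned, because of the opposite arc. Thus $n\lambda/9-1\le s^*\le2n\lambda$, and $n\lambda/200\le s\le n\lambda/10$. In particular, $\hat m$ is finite whp if $n\lambda\ge500s_0$. This inequality holds when $m\le c\,m_s$.

It remains to show that a finite output is correct. In that case $s\ge s_0$ whp, and Lemma \ref{local} labels each shunned $s$-set by a coordinate. If two linked sets had different labels, their arcs would share at least $0.4s-0.2s\ge n\lambda/1000$ nodes, contrary to (b). So labels are unique and constant on components.

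Call an $s$-set \emph{pure} if it lies in an arc of length $\lambda/2$. Pure sets are shunned and exist in every coordinate. Those of one coordinate are all connected, since we can exchange one node at a time while sliding the arc. Finally, a set with label $k$ has at least $0.45s$ nodes in one half of its arc, so it is linked to a pure set of coordinate $k$. There are therefore exactly $m$ components. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\epsilon>0$ be a small absolute constant, and suppose $m\ge m_s/\epsilon$. Put $\beta=\epsilon\log\Delta$ and $\bar\lambda=\beta/\Delta$, so that $\lambda=\lambda_m\le\bar\lambda$. The constants $C$ below do not depend on $\epsilon$.

\emph{Interpolation.} We allow coordinate $k$ to have its own arc length $w_k\le\lambda$, and call $-\log(1-w_k)$ its rate. Start from $m$ coordinates of rate $L/m$ and one spare coordinate of rate zero. Split the $m$ coordinates into at most $L$ blocks, each of total rate between $1$ and $3$. One block at a time, lower the rates to $L/(m+1)$ and add the difference to the spare coordinate. This leads from $\PP_m$ to $\PP_{m+1}$. It suffices to show that one step costs at most $\Delta^{-0.4}$ in total variation.

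Fix a step. Call the current block and the spare coordinate \emph{active}, and number them $1,\dots,m'$, where $m'\le4/\lambda$. They generate a graph $A^0$ whose density $p_0\in[e^{-4},e^{-1}]$ is the same before and after the step. The other coordinates generate an independent graph $\Gamma$ of density $p_\Gamma\le e^4p$. The observed graph is $\Gamma\cap A^0$. We reveal the inactive coordinates, and compare the two laws of $(A^0_e)_{e\in\Gamma}$.

The first lemma concerns $\Gamma$. Volumes of common neighbourhoods are used in a similar way on the sphere in \cite{LMSY}.

\begin{Lemma}\label{spread}
There is an event $\mathcal E$, determined by the inactive coordinates, with $\PP(\mathcal E^c)=O(1/\Delta)$ and the following properties. For every graph $H$,
\begin{equation}\label{spr}
\PP(H\subseteq\Gamma,\ \mathcal E)\le(110p)^{|H|}.
\end{equation}
On $\mathcal E$, the cycles of length $3$ or $4$ in $\Gamma$ are pairwise node-disjoint.
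\end{Lemma}

\begin{proof}
Let $S$ be a set of $s\le200\Delta$ nodes. Let $U_k$ be the measure of the set of positions in coordinate $k$ that are separated from no node of $S$. Then $\EE U_k=(1-w_k)^s\ge\Delta^{-0.1}$ if $\epsilon$ is small. A new node is $\Gamma$-adjacent to all of $S$ with conditional probability
\[V_S=\prod_kU_k\le p_\Gamma^s\exp\sum_k(U_k/\EE U_k-1).\]
Changing one $X_{ik}$ changes the sum by at most $w_k\Delta^{0.1}$. The squares of these bounds add up to at most $sL\bar\lambda\Delta^{0.2}\le s\Delta^{-0.7}$. By the bounded differences inequality, $\PP(V_S>(2p_\Gamma)^s)\le n^{-2s}$.

So with probability $1-O(1/n)$, all degrees in $\Gamma$ are at most $200\Delta$ and $V_S\le(110p)^{|S|}$ for all such $S$. On this event (\ref{spr}) follows by exposing the nodes of $H$ in order. Two distinct intersecting short cycles form a graph with $v\le7$ nodes and at least $v+1$ edges. By (\ref{spr}), excluding these graphs costs a further $O(\Delta^7p)$.
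\end{proof}

Let $B_k$ be the indicator of the separating arc of active coordinate $k$, and put
\[b_k=\frac{w_k-B_k}{1-w_k},\qquad Y_{<k}(x)=\prod_{l<k}(1+b_l(x_l))\in[0,e^4].\]
Then $\int b_k=0$, $\|b_k\|_1\le2\lambda$, $\|b_k\|_2^2\le2\lambda$, and
\begin{equation}\label{mart}
\bar A_{ij}:=\frac{A^0_{ij}}{p_0}-1=\sum_{k\le m'}Y_{<k}(X_i-X_j)\,b_k(X_{ik}-X_{jk}).
\end{equation}

Call a coordinate \emph{balanced} if each arc of length $\lambda$ contains at most $2n\bar\lambda$ nodes. A \emph{box} is a product, over the active coordinates, of intersections of two arcs. Let $\mathcal G$ be the event that all active coordinates are balanced and, in case $\lambda\ge\Delta^{-3}$, that the fraction of nodes in each box is within $\lambda^3$ of its volume. Then
\begin{equation}\label{good}
\PP(\mathcal G^c)\le\exp(-n/\Delta^{19}).
\end{equation}
Indeed, for $\lambda\ge\Delta^{-3}$ the box condition implies balance. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, it fails with probability at most $8(n+1)^{4m'}e^{-n\lambda^6/32}$. For $\lambda<\Delta^{-3}$, balance fails with probability at most $m'n\binom nt\lambda^t\le e^{-n/\Delta}$, where $t=\lfloor2n\bar\lambda\rfloor$.

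Call a symmetric matrix $J$ with zero diagonal \emph{admissible} if $|J_{ij}|\le10^6p$. A symmetric sum $\sum_{i<j}z_{ij}$ is the average of $2\sum_{i\in I,j\notin I}z_{ij}$ over all $I\subseteq[n]$. By Jensen's inequality, it is enough to prove the next two lemmas for the latter sum with $I$ fixed.

\begin{Lemma}\label{crude}
If $\lambda\ge\Delta^{-3}$ and $J$ is admissible, then
$\EE\big[1_{\mathcal G}\exp\sum_{i<j}J_{ij}\bar A_{ij}\big]\le\exp(n\Delta^{0.01})$.
\end{Lemma}

\begin{proof}
For $y\in\TT^{m'}$ and functions $u_k$ with $\sum_k\|u_k\|_2^2\le1$, let
\[\varphi(x)=\sum_kY_{<k}(x-y)\,(b_k*u_k)(x_k).\]
The summands are orthogonal, so $\int\varphi^2\le C\lambda^2$. Also, $\varphi^2$ is an integral of indicators of boxes against a signed measure of total mass at most $C(\sum_k\|u_k\|_1)^2\le Cm'$. Hence on $\mathcal G$,
\begin{equation}\label{frame}
\sum_{i\in I}\varphi(X_i)^2\le Cn(\lambda^2+m'\lambda^3)\le Cn\lambda^2\qquad\text{for all }y,u.
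\end{equation}

Condition on positions $(X_i)_{i\in I}$ that are balanced and satisfy (\ref{frame}). For $j\notin I$, formula (\ref{mart}) writes $2\sum_{i\in I}J_{ij}\bar A_{ij}$ as a sum of martingale differences in the coordinates of $y=X_j$. By balance, each difference is at most $C\beta$ in absolute value. By duality, their conditional variances add up to
\[\sup_u\Big(2\sum_{i\in I}J_{ij}\varphi(X_i)\Big)^2\le Cnp^2\cdot n\lambda^2\le C\beta^2.\]
So the exponential moment for node $j$ is at most $\exp(C\beta^2e^{C\beta})\le\exp(\Delta^{0.01})$. The nodes $j\notin I$ are conditionally independent.
\end{proof}

\begin{Lemma}\label{one}
Let $x_1,\dots,x_n$ be the positions in one active coordinate, with function $b=b_k$. For admissible $J$, let
\[M=\EE\Big[I[\text{balanced}]\exp\sum_{i<j}J_{ij}b(x_i-x_j)\Big].\]
{\rm(i)} If $\lambda<\Delta^{-3}$, then $M\le\exp(C\Delta^{2.01}\lambda)$. {\rm(ii)} If $\|J\|\le\Delta^{0.6}$, then $M\le\exp(2\Delta^3)$.
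\end{Lemma}

\begin{proof}
For $j\notin I$, put $h_j(y)=2\sum_{i\in I}J_{ij}b(x_i-y)$. Then $\int h_j=0$, and $|h_j|\le C\beta$ if $x_I$ is balanced.

(i) Integrating over the $x_j$ with $j\notin I$ and using H\"older's inequality,
\[M\le\EE\exp\Big(\Delta^{0.01}\sum_j\|h_j\|_2^2\Big)\le\max_j\EE\exp\big(n\Delta^{0.01}\|h_j\|_2^2\big).\]
Each $h_j$ is a sum of independent centred vectors in $L^2(\TT)$ whose squared norms add up to at most $V=Cnp^2\lambda$. Hoeffding's inequality in Hilbert space \cite{Pin} gives $\PP(\|h_j\|_2\ge t)\le2e^{-t^2/(2V)}$. Thus $\EE e^{\tau\|h_j\|_2^2}\le1+8\tau V$ when $\tau V\le1/4$. Take $\tau=n\Delta^{0.01}$.

(ii) Fix a balanced $x_I$. Let $\nu$ be the law of $(x_j)_{j\notin I}$ with density proportional to $I[\text{balanced}]\exp\sum_jh_j(x_j)$, and let $f_j$ be its marginal densities. The logarithm of the normalizing constant is $\sum_j\int h_jf_j$ minus the relative entropy of $\nu$. By superadditivity of relative entropy, it is at most
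\[\sum_j\int\big[h_j(f_j-1)-\Lambda(f_j)\big],\qquad \Lambda(f)=f\log f-f+1.\]
Let $R=\Delta^{0.1}$. Where $f_j>R$ the integrand is nonpositive, because $C\beta\le\log R-1$. Where $f_j\le R$ we have $\Lambda(f_j)\ge(f_j-1)^2/(2R)$.

By balance, the functions $u_j=(f_j-1)I[f_j\le R]$ belong to the convex set
\[\mathcal U=\Big\{u:\ \sum_j\|u_j\|_1\le2n,\ \ \sum_j\int_W|u_j|\le3n\bar\lambda\ \text{ for all arcs $W$ of length }\lambda\Big\}.\]
Writing $\|u\|^2=\sum_j\|u_j\|_2^2$, we obtain $M\le\EE e^\Xi$, where
\[\Xi=\sup_{u\in\mathcal U}\Big[\ell(u)-\frac{\|u\|^2}{2R}\Big],\qquad \ell(u)=\sum_j\int h_ju_j=\sum_{i\in I}F_i^u(x_i),\qquad F_i^u=2\sum_jJ_{ij}\,b*u_j.\]
Let $\Xi_t=\sup\{|\ell(u)|:u\in\mathcal U,\ \|u\|^2\le2Rt\}$. Scaling $u$ down if necessary shows that $\Xi>t$ implies $\Xi_t>t$.

The variables $F_i^u(x_i)$ are independent and centred. By the definition of $\mathcal U$ they are bounded by $U=C\beta$. For $\|u\|^2\le2Rt$, their variances add up to at most
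\[\sigma^2=16\|J\|^2\lambda^2\cdot2Rt\le\Delta^{-0.6}t.\]
Moreover, for $t\ge\Delta^3$,
\[\EE\Xi_t\le\Big(2Rt\sum_j\EE\|h_j\|_2^2\Big)^{1/2}\le(CRt\Delta^2\lambda)^{1/2}\le\Delta^{-0.9}t.\]
Talagrand's inequality \cite{Tal}, in the form of \cite[Corollary 7.8]{Led}, states that such a supremum satisfies
\[\PP(\Xi_t\ge\EE\Xi_t+y)\le K\exp\Big(-\frac y{KU}\log\Big(1+\frac{Uy}{\sigma^2+U\EE\Xi_t}\Big)\Big)\]
with an absolute constant $K$. For $y=t/2$ the logarithm is at least $\frac12\log\Delta$. Hence $\PP(\Xi>t)\le Ke^{-t/(C\epsilon)}\le Ke^{-2t}$ for $t\ge\Delta^3$, which proves (ii).
\end{proof}

Let $\xi_e=(A^0_e-p_0)/\sqrt{p_0(1-p_0)}$, so that $|\xi_e|\le8$. Put $\alpha(H)=\EE\xi_H$ and $\alpha^{\mathcal G}(H)=\EE[1_{\mathcal G}\xi_H]$.

\begin{Lemma}\label{tail}
We have $\sum_H(220p)^{|H|}\alpha^{\mathcal G}(H)^2\le\exp(\Delta^7)$.
\end{Lemma}

\begin{proof}
Let primes denote an independent copy, and let $\theta=220pp_0/(1-p_0)$. The sum equals
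\[\EE\Big[1_{\mathcal G\cap\mathcal G'}\prod_e(1+220p\,\xi_e\xi'_e)\Big]\le\EE\big[1_{\mathcal G\cap\mathcal G'}e^{\Theta}\big],\qquad \Theta=\theta\sum_e\bar A_e\bar A'_e.\]
By (\ref{mart}), $\Theta=\sum_k\sum_{i<j}J^{(k)}_{ij}b_k(X_{ik}-X_{jk})$, where $J^{(k)}_{ij}=\theta\bar A'_{ij}Y_{<k}(X_i-X_j)$. The matrix $J^{(k)}$ is admissible and is determined by $X'$ and the coordinates before $k$. If $\lambda<\Delta^{-3}$, applying Lemma \ref{one}(i) to one coordinate after another gives the bound $\exp(C\Delta^{2.01})$.

Suppose $\lambda\ge\Delta^{-3}$. Let $\mathcal N$ be the event that $\|J^{(k)}\|\le\Delta^{0.6}$ for all $k$. In the same way, Lemma \ref{one}(ii) shows that $\mathcal N$ contributes at most $\exp(2m'\Delta^3)\le\exp(8\Delta^6)$.

For $u,v\in\{\pm1\}^n$, condition on $X$ and apply Lemma \ref{crude} to $X'$. This gives
\[\PP\big(u^\top J^{(k)}v>n\Delta^{0.1},\ \mathcal G'\big)\le\exp(n\Delta^{0.01}-n\Delta^{0.1}).\]
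If no choice of $u,v,k$ exceeds this level, the Riesz--Thorin theorem gives
\[\|J^{(k)}\|^2\le C\|J^{(k)}\|_{\infty\to1}\|J^{(k)}\|_{1\to\infty}\le C\Delta^{1.1},\]
so $\mathcal N$ holds. A union bound yields $\PP(\mathcal N^c\cap\mathcal G')\le\exp(-n\Delta^{0.1}/2)$. Lemma \ref{crude} also gives $\EE[1_{\mathcal G}e^{2\Theta}]\le\exp(n\Delta^{0.01})$. By the Cauchy--Schwarz inequality, $\mathcal N^c$ contributes at most $1$.
\end{proof}

We now complete the proof. Work on $\mathcal E$. Let $\mathcal C$ be the family of cycles of length $3$ or $4$ in $\Gamma$, and let $\mathcal S$ be their union. With respect to independent Bernoulli$(p_0)$ variables on $\Gamma$, the law of $(A^0_e)_{e\in\Gamma}$ has density
\[\mathcal L=\sum_{H\subseteq\Gamma}\alpha(H)\xi_H=\sum_{H\subseteq\Gamma\setminus\mathcal S}\xi_H\,G_H,\qquad G_H=\sum_{F\subseteq\mathcal S}\alpha(H\cup F)\xi_F.\]
Norms and integrals below refer to this product measure. By Lemma \ref{ind},
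\[G_\emptyset=\prod_{F\in\mathcal C}(1+\alpha(F)\xi_F),\]
which is a probability density. We show that $\mathcal L$ is close to $G_\emptyset$. Let $\Pi$ keep the terms with at most $\Delta^8$ edges outside $\mathcal S$.

\emph{High degrees.} Split $\mathcal L=\mathcal L^g+\mathcal L^b$ according to whether $\mathcal G$ occurs. By (\ref{good}) and $\Delta\le n^{1/30}$,
\[\|\mathcal L^b\|_1+\|\Pi\mathcal L^b\|_1\le2(8n^2)^{\Delta^8}\PP(\mathcal G^c)\le e^{-\Delta}.\]
By (\ref{spr}) and Lemma \ref{tail},
\[\EE\big[1_{\mathcal E}\|\mathcal L^g-\Pi\mathcal L^g\|_2^2\big]\le\sum_{|H|>\Delta^8}(110p)^{|H|}\alpha^{\mathcal G}(H)^2\le2^{-\Delta^8}e^{\Delta^7}.\]
Hence $\EE[1_{\mathcal E}\|\mathcal L-\Pi\mathcal L\|_1]\le2e^{-\Delta}$.

\emph{Low degrees.} As a function on $\TT^{m'}$, the kernel $\xi$ has unit $L^2$ norm. Its Fourier coefficients are at most $C\lambda\le\eta:=\Delta^{-0.99}$ in absolute value. Its $t$-fold convolution is therefore bounded by $\eta^{t-2}$, for every $t\ge1$. In particular, $|\alpha(C_\ell)|\le\eta^{\ell-2}$, and each factor of $G_\emptyset$ is at least $1/2$.

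Also, $\alpha(H)=0$ if $H$ has a node of degree one. A connected $H$ with minimum degree at least two, $v$ nodes and $v+x$ edges, where $x\ge1$, consists of at most $3x$ paths between nodes of degree at least three. Conditioning on those nodes gives $|\alpha(H)|\le\eta^{v-5x}$. There are at most $(en)^vv^{2x}$ such graphs. Summing over connected $H\ne C_3,C_4$ with at most $9\Delta^8$ edges, we find
\begin{equation}\label{conn}
\sum_H(440p)^{|H|}\alpha(H)^2\le\sum_{\ell\ge5}(440\Delta)^\ell\eta^{2\ell-4}+\sum_{v,x\ge1}(C\Delta\eta^2)^v(Cp\Delta^{26})^x\le C\Delta^{-0.9}.
\end{equation}

For $H\subseteq\Gamma\setminus\mathcal S$, let $\mathcal S_H$ be the union of the at most $2|H|$ cycles in $\mathcal C$ that touch $H$. The other cycles contribute the same factors to $G_H$ as to $G_\emptyset$. By the Cauchy--Schwarz inequality and orthogonality,
\[\|\Pi\mathcal L-G_\emptyset\|_1^2\le\sum_{0<|H|\le\Delta^8}\int\frac{G_H^2}{G_\emptyset}\le\sum_{0<|H|\le\Delta^8}4^{|H|}\sum_{F\subseteq\mathcal S_H}\alpha(H\cup F)^2.\]
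The graphs $H\cup F$ are distinct subgraphs of $\Gamma$. Each has at most $9\Delta^8$ edges and no component equal to $C_3$ or $C_4$. Since $\alpha$ is multiplicative over components, (\ref{spr}) and (\ref{conn}) bound the expectation of the right side on $\mathcal E$ by $\exp(C\Delta^{-0.9})-1$. Altogether,
\begin{equation}\label{close}
\EE\big[1_{\mathcal E}\|\mathcal L-G_\emptyset\|_1\big]\le C\Delta^{-0.45}.
\end{equation}

\emph{Comparison.} Estimate (\ref{close}) holds both before and after the step. Let $\tilde\alpha$ and $\tilde G_\emptyset$ refer to the law after it. The active rates $a_k$ change by $O(\lambda)$ in total, and
\[\alpha(C_\ell)=\Big(\frac{p_0}{1-p_0}\Big)^{\ell/2}\Big(\exp\sum_k\psi_\ell(a_k)-1\Big),\qquad \psi_\ell'(a_k)=O(\lambda^2)\qquad(\ell=3,4).\]
Thus $|\alpha(C_\ell)-\tilde\alpha(C_\ell)|\le C\lambda^3$. Both $G_\emptyset$ and $\tilde G_\emptyset$ are products over $\mathcal C$, so $\|G_\emptyset-\tilde G_\emptyset\|_1^2\le C|\mathcal C|\lambda^6$. By (\ref{spr}), $\EE[1_{\mathcal E}|\mathcal C|]\le C\Delta^4$. The step therefore costs at most
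\[C(\Delta^{-1}+\Delta^{-0.45}+\Delta^2\bar\lambda^3)\le\Delta^{-0.4}.\]
This completes the proof. \qed

\subsection{Proof of Theorems \ref{thm3} and \ref{thm4}}

Put $q=1-p$, $Y_e=A_e/p$, $\chi_e=\sqrt{p/q}\,(Y_e-1)$ and $\delta=6D\sqrt p$. Note that $L\le D$. We keep $n$ and $p$ fixed and regard $\lambda$ as a complex variable $z$, with $m=-L/\log(1-z)$.

\begin{Lemma}\label{an}
For $|H|\le2D$, the quantity (\ref{phi}) extends to an analytic function $\phi_z(H)$ on the disc $|z|\le D^{-8}$, with $|\phi_z(H)|\le2$ and $\phi_0(H)=1$.
\end{Lemma}

\begin{proof}
Let $\mathrm{rk}(F)$ be the number of nodes of $F$ minus its number of components. For $\lambda\le1/(4D)$ and $F\subseteq H$, one coordinate separates all edges of $F$ with probability $c_F\lambda^{\mathrm{rk}(F)}$, where $c_F$ does not depend on $\lambda$. Indeed, the event is impossible if $F$ has an odd cycle. Otherwise, after shifting one colour class by $1/2$, it is a system of linear inequalities that scales with $\lambda$.

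By inclusion--exclusion, $Z(H)$ agrees on $[0,1/(4D)]$ with a polynomial of degree at most $2D$ that begins $1-|H|\lambda$. Its values there lie in $[0,1]$. Markov's inequality states that $\|f'\|_\infty\le2k^2\|f\|_\infty/\ell$ for a polynomial of degree $k$ on an interval of length $\ell$. So the $j$th coefficient is at most $(32D^3)^j$ in absolute value. Hence $|\log\zeta(H)|\le CD^6|z|^2$ on the disc, and $|\log\phi_z(H)|\le CLD^6|z|=o(1)$.
\end{proof}

Define a linear functional on polynomials of degree at most $2D$ by $E_zY_H=\phi_z(H)$. At $z=\lambda_m$ it is $\EE_m$, and at $z=0$ it is the Erd\H{o}s--R\'enyi expectation. For a family $B$ of edges, with repetitions allowed, let $\kappa_z(B)$ be the joint cumulant of $(\chi_e)_{e\in B}$ under $E_z$. It is zero if $|B|=1$. Call $B$ \emph{inseparable} if it cannot be split into two nonempty subfamilies with at most one common node.

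\begin{Lemma}\label{cum}
Let $2\le|B|\le2D$. Then $\kappa_z(B)=0$ unless $B$ is inseparable, and $\kappa_z(B)$ vanishes to order at least $v(B)-2$ at $z=0$.
\end{Lemma}

\begin{proof}
By Lemma \ref{ind}, $\phi_z$ is multiplicative over graphs with at most one common node. This gives the first claim.

For the second, we may replace $\chi_e$ by $Y_e$. By M\"obius inversion, write $\log E_z\prod_{e\in B'}Y_e=\sum_{T\subseteq B'}w(T)$ for $B'\subseteq B$. Multiplicativity gives $w(T)=0$ unless $T$ is inseparable. If $v(T)\ge3$, then $w(T)$ is $m$ times the M\"obius coefficient of $\log Z$ at $T$, because the other factors of the moment depend on single edges. Now
\[Z(B')=\sum_{T\subseteq B'}(-1)^{|T|}c_Tz^{\mathrm{rk}(T)},\qquad \mathrm{rk}(T\cup T')\le\mathrm{rk}(T)+\mathrm{rk}(T').\]
Expanding the logarithm shows that this coefficient is $O(z^{\mathrm{rk}(T)})$. Since $m=O(1/z)$, we get $w(T)=O(z^{v(T)-2})$, which is also true when $v(T)=2$.

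The moments equal $\prod_{T\subseteq B'}(1+f_T)$ with $f_T=e^{w(T)}-1$. So the cumulant is the sum of $\prod f_T$ over collections of sets $T$ that cover $B$ and are connected under intersection. Order such a collection so that each $T$ after the first shares an edge, and hence two nodes, with an earlier one. Then $\sum(v(T)-2)\ge v(B)-2$.
\end{proof}

For $|H|\le D$, define the Wick polynomial $\Psi_H$ by
\[\sum_H\Psi_H\,s_H=\frac{\prod_e(1+s_e\chi_e)}{E_z\prod_e(1+s_e\chi_e)},\]
where the $s_e$ are formal variables with $s_e^2=0$. Thus $\Psi_H=\sum_{F\subseteq H}\omega(F)\chi_{H\setminus F}$ with $\omega(\emptyset)=1$. The $\Psi_H$ form a basis of the polynomials of degree at most $D$, and $E_z\Psi_H=0$ for $H\ne\emptyset$. Taking logarithms of the generating functions gives the usual diagram formulas
\begin{equation}\label{diag}
E_z[\Psi_H\Psi_{H'}]=\sum_\pi\prod_{B\in\pi}\kappa_z(B),\qquad
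E_{z'}\Psi_H=\sum_\pi\prod_{B\in\pi}\big(\kappa_{z'}(B)-\kappa_z(B)\big).
\end{equation}
In the first sum, $\pi$ runs over partitions of the disjoint union of $H$ and $H'$ in which each block meets both. In the second, it runs over all partitions of $H$.

\begin{Lemma}\label{gram}
Let $|H|,|H'|\le D$, $i=|V(H)\oplus V(H')|$ and $j=|H\oplus H'|$. If $j<i$, then $E_z[\Psi_H\Psi_{H'}]=0$. In all cases, for $|z|\le D^{-8}$,
\[\big|E_z[\Psi_H\Psi_{H'}]-I[H=H']\big|\le4(2\delta)^j(D^8|z|)^{\max\{i,1\}}.\]
\end{Lemma}

\begin{proof}
The square $\chi_e^2=p/q+(1-p/q)Y_e$ is a convex combination of $1$ and $Y_e$. Lemma \ref{an} therefore gives
\begin{equation}\label{mom}
|E_z[\chi_F\chi_{F'}]|\le2(8p)^{|F\oplus F'|/2}.
\end{equation}
Both $\omega(F)$ and $\kappa_z(F)$ are sums of products of moments over the at most $D^{|F|}$ ordered partitions of $F$, with coefficients bounded by one. Hence
\begin{equation}\label{omega}
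|\omega(F)|\le\delta^{|F|},\qquad |\kappa_z(F)|\le\delta^{|F|}.
\end{equation}
Expand $\Psi_H\Psi_{H'}$ and sum these bounds edge by edge. We obtain
\[|E_z[\Psi_H\Psi_{H'}]|\le2(2\delta)^j(1+3\delta^2)^D\le3(2\delta)^j.\]

Consider a nonzero term of the first sum in (\ref{diag}). Each block is inseparable and meets both $H$ and $H'$, so it has at least two nodes in $V(H)\cap V(H')$. By Lemma \ref{cum}, the term vanishes to order at least $i$. Moreover, a node of $V(H)\oplus V(H')$ lies in an inseparable block with at least three nodes. It thus meets at least two edges of $H\oplus H'$, which forces $j\ge i$. At $z=0$, the $\Psi_H=\chi_H$ are orthonormal. The Schwarz lemma now gives the stated bound.
\end{proof}

For a 4-cycle $H$ we have $\Psi_H=\chi_H-E_z\chi_H$. Two 4-cycles are uncorrelated unless $i\le4$, and each has $O(n^{i/2})$ partners with a given $i$. For $\lambda\le\Delta^{-1/5}$, Lemma \ref{gram} gives $\Var_m\sum_H\chi_H\le Cn^4(1+D^{36}\Delta^2\lambda^4)$. Equivalently,
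\begin{equation}\label{T4}
\EE_mT_4(p)=e^{g_4(m,L)}-1,\qquad \sqrt{\Var_mT_4(p)}\le C\big(\Delta^{-2}+D^{18}\lambda^2/\Delta\big).
\end{equation}

\medskip\noindent
\textbf{Proof of Theorem \ref{thm3}.} Step 1 was treated in the proof of Theorem \ref{thm1}, so assume $\lambda\le\Delta^{-1/5}$. Write $\hat p=p(1+\gamma)$, where $\gamma=O_P(1/\Delta)$. Then $A_e/\hat p-1=(Y_e-1-\gamma)/(1+\gamma)$.

Expanding $T_4(\hat p)$ in $\gamma$ produces averages of $(Y-1)_F$ over the copies of nonempty forests $F\subset C_4$. These averages are centred. Two copies with $k\ge2$ common nodes share at most $k-1$ edges. By (\ref{mom}), the variance of each average is therefore at most $C\sum_{k\ge2}n^{-k}p^{1-k}=O(\Delta^{-2})$. Together with (\ref{T4}), this gives
\[\log(1+T_4(\hat p))=g_4(m,L)+O_P\big(\Delta^{-2}+D^{18}\lambda^2/\Delta\big).\]
Replacing $L$ by $\hat L$ changes $g_4(k,L)$ by $O_P(\lambda_k^2/\Delta)$.

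If $m\le m_0+1$, then $\Delta^2\lambda^3\to\infty$, and all errors are $o_P(\lambda^3)$. The gaps of $g_4$ next to $m$ have order $\lambda^3$, so $\tilde m=m$ whp. If $m>m_0+1$ and $m_0$ is in the search range, the errors are $o_P(\lambda_{m_0}^3)$. By monotonicity, $m_0+1$ then fits better than $m_0$ whp, so $\tilde m\ne m_0$. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{thm4}.} Here $\lambda\le\Delta^{-2/3}$ and $\Delta^2\lambda^3\asymp(m_c/m)^3$. The lower bound follows by taking $f=T_4(p)$ and using (\ref{T4}) and Proposition \ref{prop}. For the upper bound, let $z=\lambda$ and $z'=\lambda_{m+1}$.

We first show that the $\Psi_H$ are almost orthonormal. Apply the Schur test with weights $n^{-v(H)/2}$ to the Gram matrix minus the identity. Given $H$, at most $n^{i_2}(8D^2)^j$ graphs $H'$ have $i_2$ new nodes and $|H\oplus H'|=j$. If $H'$ loses $i_1$ nodes of $H$, the ratio of weights is $n^{(i_1-i_2)/2}$. By Lemma \ref{gram}, the operator norm is at most
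\[4\sum_{i\ge0}(i+1)n^{i/2}(D^8\lambda)^{\max\{i,1\}}\sum_{j\ge i}(16D^2\delta)^j\le CD^{11}\sqrt\Delta\,\lambda=o(1).\]
So $f=\sum_Hc_H\Psi_H$ satisfies $\Var_mf\ge\frac12\sum_{H\ne\emptyset}c_H^2$. By the Cauchy--Schwarz inequality and multiplicativity over components,
\begin{equation}\label{adv}
\mathrm{Adv}(m)^2\le2\sum_{H\ne\emptyset}(\EE_{m+1}\Psi_H)^2\le2(e^\Sigma-1),\qquad
\Sigma=\sum_{\substack{H\text{ connected}\\ 1\le|H|\le D}}(\EE_{m+1}\Psi_H)^2.
\end{equation}

For $\ell=3,4$, Proposition \ref{prop} gives $|\EE_{m+1}\Psi_{C_\ell}|\le Cp^{\ell/2}\lambda^3$. These cycles contribute $O(\Delta^4\lambda^6)$ to $\Sigma$.

For other graphs, note that $0\le z-z'\le\lambda/m$ and $1/m\le\lambda$. Combining (\ref{omega}), Lemma \ref{cum}, the Schwarz lemma and Cauchy's estimate on discs of radius $\lambda$, we get
\[|\kappa_{z'}(B)-\kappa_z(B)|\le m^{-1}\delta^{|B|}(2D^8\lambda)^{v(B)-2}\le\delta^{|B|}(2D^8\lambda)^{v(B)-1}.\]
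In a partition of a connected graph $H$ we have $\sum_B(v(B)-1)\ge v(H)-1$. So (\ref{diag}) gives
\[|\EE_{m+1}\Psi_H|\le(D\delta)^{|H|}(2D^8\lambda)^{v(H)-1}.\]
The left side vanishes unless $H$ has minimum degree at least two, in which case $v(H)\le|H|\le D$. There are at most $n^vD^{2h}$ such graphs with $v$ nodes and $h$ edges. Those other than $C_3$ and $C_4$ have $v\ge4$ and $h\ge\max\{v,5\}$. They contribute at most
\[\sum_{v\ge4}\ \sum_{h\ge\max\{v,5\}}n^v(36D^6p)^h(2D^8\lambda)^{2v-2}\le C\Delta^4\lambda^6\big(D^{78}p+D^{94}\Delta\lambda^2\big)=o(\Delta^4\lambda^6).\]
Thus $\Sigma\le C\Delta^4\lambda^6\le C$, and (\ref{adv}) gives $\mathrm{Adv}(m)\le C\Delta^2\lambda^3$. \qed

\begin{thebibliography}{99}
\bibitem{ADL} C. Atamanchuk, L. Devroye and G. Lugosi. A note on estimating the dimension from a random geometric graph. arXiv:2311.13059.
\bibitem{BB} K. Bangachev and G. Bresler. Detection of $L_\infty$ geometry in random geometric graphs: suboptimality of triangles and cluster expansion. arXiv:2310.14501.
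\bibitem{BBH} M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49 (2016).
\bibitem{CGGV} A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. Preprint, 2024.
\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{FGKS} T. Friedrich, A. G\"obel, M. Katzmann and L. Schiller. Real-world networks are low-dimensional: theoretical and practical assessment. arXiv:2302.06357.
\bibitem{HRP} D. J. Higham, M. Ra\v{s}ajski and N. Pr\v{z}ulj. Fitting a geometric graph to a protein--protein interaction network. \emph{Bioinformatics} 24 (2008).
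\bibitem{J} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4 (1995).
\bibitem{KVWX} P. K. Kothari, S. S. Vempala, A. S. Wein and J. Xu. Is planted coloring easier than planted clique? arXiv:2303.00252.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{LMSY} S. Liu, S. Mohanty, T. Schramm and E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. arXiv:2111.11316.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).
\bibitem{SGSW} A. Skeja, D. Guti\'errez Espinoza, F. Skerman and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
\bibitem{Tal} M. Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.} 126 (1996).
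\bibitem{W} A. S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. Preprint, 2025.
\bibitem{YY} M. Yuan and F. Yu. Hypothesis testing for the dimension of random geometric graph. arXiv preprint, October 2025.
\end{thebibliography}

\end{document}
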